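# Resistive Networks Are as Deep as the Logarithm of Their Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a deep computation costs in a network of resistors and ideal diodes. First, every ReLU network is computed exactly by a resistive network of the same depth and at most eight times the width. The conductances can be as close to one another as desired, and the input gain is exponential in the depth. The previously known construction is approximate and needs unbounded conductance ratios. Second, every resistive network with gain $A$ and conductance ratio $R$, regardless of its number of layers, is approximated by a ReLU network of polynomial size whose depth is $\log(2AR)$ up to polylogarithmic factors. The logarithm of the dynamic range $AR$ and the feedforward depth are therefore equivalent resources. In particular, resistive networks of polynomial size and quasi-polynomial dynamic range compute exactly the Boolean functions in non-uniform NC.

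## 1 Introduction

How much of the power of a deep feedforward network can be obtained from a physical system that simply settles to equilibrium? This question is central to analog hardware for machine learning. Universal approximation answers only part of it, since networks with one hidden layer are already universal. One also wants to know whether the hardware retains the economy that comes from depth, and which physical resource pays for it. In this paper we answer this for nonlinear resistive networks.

Such a network consists of voltage sources, resistors and diodes. The sources carry the amplified inputs, the conductances are the trainable weights, and the diodes supply the nonlinearity. The output is read from the steady state. These networks can be trained with local rules such as equilibrium propagation (Scellier and Bengio, 2017; Kendall et al., 2020; Scellier, 2024), and related self-learning circuits have been built (Dillavou et al., 2024). A known practical obstacle is that signals weaken from layer to layer (see Osana et al., 2026).

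The strongest representation result we know is due to Scellier and Mishra (2025). They approximate any ReLU network by a layered resistive network, scaling the conductances of layer $l$ by $\gamma^l$ and incurring an error $O(\gamma)$. The conductance ratio is exponential in the depth and diverges as the error tends to zero. Accordingly, their theorem assumes that conductances can be arbitrarily small or large, which no device provides. This leaves two questions open. Can deep networks be simulated with conductances from a fixed interval? And can a better design avoid exponential costs altogether?

The first answer is yes, with no approximation error and for any interval of positive length. The second answer is no, unless deep circuits can be made shallow in general. We prove unconditionally that the effective depth of a resistive network is bounded by the logarithm of its gain times its conductance ratio, up to polylogarithmic factors.

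The difficulty in the first question is that a resistor acts on both of its ends. Each layer draws current from the preceding one and thereby changes its own input. We arrange for this backward current to be linear, and we add loads that make it depend only on the potential of the node that receives it. Two bias resistors then cancel it. The difficulty in the second question is that feedback can propagate through the whole network, on many scales of voltage and current. We show that all scales can be corrected in parallel, so that each round of shallow computation removes a constant fraction of the remaining error.

We now describe the earlier work on which the proofs draw. Approximating feedforward networks by symmetric networks with weak feedback goes back at least to Xie and Seung (2003). Neutralizing the backward signal, as opposed to making it small, is a technique that Montúfar (2015) used for deep Boltzmann machines. Representing signed weights by pairs of nodes with opposite potentials is standard, and it is part of the construction of Scellier and Mishra (2025).

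The duality between potentials and currents in diode networks is classical (Dennis, 1959; Minty, 1960; Rockafellar, 1984). Scaling algorithms for convex flow problems process one scale after another (Minoux, 1984; Hochbaum and Shanthikumar, 1990). Flow problems with small integer data can be solved in parallel through matching (Karp et al., 1986; Mulmuley et al., 1987). Orlin and Stein (1993) combined this with scaling for linear costs, which is the closest precedent for our second result. Treating the scales simultaneously is what gives us a number of rounds linear in the number of bits, and hence a bound that matches the simulation.

Section 2 describes the model and Section 3 states the results. Section 4 gives the exact simulation, and Section 5 proves the bound on the effective depth. Section 6 discusses the scope of the results. Auxiliary statements are proved in the Supplementary Material.

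## 2 Definitions

A *resistive network* has $N\ge2$ nodes with potentials $v_j$, and the following components.

- Some nodes are *sources*. On input $x\in\mathbb R^d$, a source $s$ is held at a potential of the form $\alpha_s$ or $\alpha_sx_i$, with $\alpha_s\in\mathbb R$. The *ground* is a source held at $0$.
- Some pairs $e=\{j,k\}$ are joined by a *resistor* of conductance $g_e>0$.
- Some ordered pairs $(j,k)$ are joined by a *diode*, which imposes $v_j\le v_k$.
- Some nodes are designated as *outputs*.

We make two standing assumptions, which exclude floating nodes and short circuits.

**(A1)** Every node is connected to a source by a path of resistors.

**(A2)** After all sources are identified, the diodes contain no directed cycle.

A vector $v$ is *feasible* if it has the prescribed source potentials and satisfies the diode constraints. A feasible vector $v^0$ exists for any source potentials. Indeed, let $v^0_j$ be the largest potential of a source from which $j$ can be reached along diodes, or the smallest source potential if there is no such source. The *steady state* $v^*$ is the feasible minimizer of
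$$E(v)=\frac12\sum_{\text{resistors }e=\{j,k\}}g_e(v_j-v_k)^2 .$$
It exists and is unique by (A1). The network computes the map that takes $x$ to the steady potentials of the outputs.

The *gain* is $A=\max\{1,\max_s|\alpha_s|\}$ and the *conductance ratio* is $R=\max_eg_e/\min_eg_e$. We call $AR$ the *dynamic range*.

A *deep resistive network* (DRN) of depth $L$ is the layered special case. Layer $0$ consists of the sources $\pm Ax_i$. Every node in layers $1,\dots,L$ has a resistor to every node of the preceding layer and to each of two bias sources $\pm A$. Every node in layers $1,\dots,L-1$ has one diode to or from the ground, which fixes the sign of its potential. The outputs are among the nodes of layer $L$.

Write $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$, so that $a=a^++a^-$. A *ReLU network* of depth $L$ computes $f(x)=a_L$ by
$$h_0=x,\qquad a_l=W_lh_{l-1}+b_l\in\mathbb R^{n_l}\quad(1\le l\le L),\qquad h_l=a_l^+\quad(1\le l<L).$$
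Its width is $\max_{0\le l\le L}n_l$, where $n_0=d$, and its size is $\sum_ln_l$. Boolean circuits have gates of fan-in at most two and are non-uniform.

## 3 Depth and Dynamic Range

Our first result removes both the approximation error and the need for widely spread conductances.

**Theorem 1.** *Let $f$ be computed by a ReLU network of depth $L$ and width $w$. Let $\Lambda\ge1$ bound all spectral norms $\|W_l\|_2$ and all Euclidean norms $\|b_l\|_2$. For every $0<\eta<1$ there is a DRN of depth $L$ that computes $f$ exactly on $\mathbb R^d$. It has at most $8w$ nodes per layer, all its conductances lie in $[1-\eta,1+\eta]$, and its gain satisfies*
$$A\le(18w\Lambda/\eta)^L .$$

This identifies the functions that the model can represent.

**Corollary 2.** *Fix $0<\eta<1$. The maps computed by resistive networks are exactly the continuous piecewise affine maps, and each of them is computed by a DRN with conductances in $[1-\eta,1+\eta]$. Such DRNs with at most $8(d+m)$ nodes per layer are universal approximators of continuous maps $[0,1]^d\to\mathbb R^m$.*

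For fixed $\eta$, Theorem 1 converts depth $L$ into a dynamic range with $\log(AR)=O(L\log(2w\Lambda))$. The second result is the converse. It holds for every topology, and the number of layers plays no role in it.

**Theorem 3.** *Consider a resistive network with $N$ nodes, $d\le N$ inputs, gain $A$ and conductance ratio $R$. Let $0<\varepsilon\le1$ and $P=\lceil\log_2(2NAR/\varepsilon)\rceil$. There is a ReLU network of size $(NP)^{O(1)}$ and depth*
$$O\big(P\log^2(NP)\big)$$
*that approximates every output to within $\varepsilon$, uniformly on $[-1,1]^d$. The implied constants are absolute.*

Together the theorems give a characterization. Say that a network computes $f:\{\pm1\}^n\to\{\pm1\}$ if its output is within $1/2$ of $f$ on every Boolean input. Write $\tilde O(D)$ for $D\cdot(\log n)^{O(1)}$.

**Corollary 4.** *Let $1\le D(n)\le n^{O(1)}$. For a family of Boolean functions $f_n$, computability by each of the following is equivalent:*

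*(a) Boolean circuits of polynomial size and depth $\tilde O(D)$;*

*(b) DRNs of polynomial size with $R\le2$ and $\log A=\tilde O(D)$;*

*(c) resistive networks of polynomial size with $A\le2$ and $\log R=\tilde O(D)$;*

*(d) resistive networks of polynomial size with $\log(AR)=\tilde O(D)$.*

Thus depth can be paid for with gain or with conductance ratio. For $D=1$ the class is $\mathrm{NC/poly}$. Polynomial size and quasi-polynomial dynamic range therefore suffice for all polynomial-size circuits if and only if $\mathrm{P/poly}=\mathrm{NC/poly}$, which is widely believed to be false.

For the diodes used in DRNs there is also an unconditional lower bound. It shows that exponential gain can be necessary even when the target has Lipschitz constant one.

**Proposition 5.** *For every $L\ge1$ there is a $1$-Lipschitz function $f_L$ on $[0,1]$, computed by a ReLU network of width $2$ and depth $L+1$ with $\Lambda=4$, with the following property. If all diodes of a resistive network are attached to the ground, and its output is within $2^{-L-2}$ of $f_L$ on $[0,1]$, then $A\ge2^{L-1}$. This holds for any size and any conductances.*

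The next two sections prove Theorems 1 and 3.

## 4 Feedforward Structure

We first specify the potentials that the DRN should have. We then compute the currents between the layers and choose the bias resistors to balance them.

Extend each weight matrix to a multiple of an isometry:
$$\hat W_l=\begin{pmatrix}W_l\\(\Lambda^2\,\mathrm{Id}-W_l^\top W_l)^{1/2}\end{pmatrix},\qquad \hat b_l=\begin{pmatrix}b_l\\0\end{pmatrix},\qquad \hat a_l=\hat W_lh_{l-1}+\hat b_l .$$
The first $n_l$ entries of $\hat a_l$ form $a_l$. The other $n_{l-1}$ entries serve only as loads. Since $\hat W_l^\top\hat W_l=\Lambda^2\,\mathrm{Id}$, the entries of $\hat W_l$ have absolute value at most $\Lambda$, and
$$\hat W_l^\top\hat a_l=\Lambda^2h_{l-1}+W_l^\top b_l. \tag{1}$$

The nodes come in mirror pairs, indexed by $s=\pm1$. Hidden nodes also have a type $t\in\{+,-\}$, which we identify with $\pm1$.

| Layer | Nodes | Intended potential | Diode |
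|---|---|---|---|
| $0$ | $(i,s)$, $i\le n_0$ | $s\,c_0\,x_i$ | none |
| $1\le l<L$ | $(i,t,s)$, $i\le n_l+n_{l-1}$ | $s\,c_l\,\hat a_{l,i}^{\,t}$ | $st\,v\ge0$ |
| $L$ | $(i,s)$, $i\le n_L+n_{L-1}$ | $s\,c_L\,\hat a_{L,i}$ | none |

Let $N_l\le8w$ be the number of nodes in layer $l$, with $N_{L+1}=0$. The scales $c_l$ are defined by
$$G_l=N_{l-1}+N_{l+1}+2,\qquad \mu=\frac{\eta}{2\Lambda},\qquad c_L=1,\qquad c_{l-1}=\frac{G_l}{2\mu}\,c_l,\qquad A=c_0 .$$
We have $4\le G_l\le18w$. Hence $c_l$ decreases with $l$, and $A\le(18w\Lambda/\eta)^L$. The outputs are the nodes $(i,+1)$ of layer $L$ with $i\le n_L$. Their intended potentials form $f(x)$.

Call a node *transmitting* if it lies in layer $0$, or if it is a hidden node $(i,+,s)$ of layer $l$ with $i\le n_l$. Its intended potential is $s\,c_lh_{l,i}$.

Consider a node of layer $l-1$ with indices $j,s$ and a node of layer $l$ with indices $i,s'$. If the first node is transmitting, join them with conductance
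$$1+ss'\mu(\hat W_l)_{ij}.$$
Otherwise join them with conductance $1$. All these values lie in $[1-\eta/2,1+\eta/2]$.

**Proposition 6.** *Let $u$ be a node of layer $l\ge1$ with indices $i,s$. Its total conductance to the adjacent layers is $G_l-2$. At the intended potentials,*
$$\sum_{k\in\text{layer }l-1}g_{uk}v_k=s\,G_lc_l\,(\hat W_lh_{l-1})_i,$$
$$\sum_{k\in\text{layer }l+1}g_{uk}v_k=\begin{cases}2s\mu c_{l+1}\big(\Lambda^2h_{l,i}+(W_{l+1}^\top b_{l+1})_i\big)&\text{if $u$ is transmitting,}\\0&\text{otherwise.}\end{cases}$$

*Proof of Proposition 6.* The two conductances from $u$ to any mirror pair add up to $2$, which gives the first claim. The potentials of a mirror pair add up to $0$, so the constant part $1$ of the conductances contributes nothing to either sum.

The first sum is therefore $2s\mu c_{l-1}(\hat W_lh_{l-1})_i$, and $2\mu c_{l-1}=G_lc_l$.

The second sum vanishes unless $u$ is transmitting. If it is, nodes of layer $l+1$ that differ only in their type have the same conductance to $u$. Since $a^++a^-=a$, the sum equals $2s\mu c_{l+1}(\hat W_{l+1}^\top\hat a_{l+1})_i$. The same expression holds when $l+1=L$, where there are no types. Now apply (1). ∎

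The backward signal at a node is thus an affine function of that node's own potential. The bias resistors can cancel a signal of this form.

*Proof of Theorem 1.* Join a node $u$ as above to the sources $+A$ and $-A$ with conductances $1+\rho_u+s\beta_u$ and $1+\rho_u-s\beta_u$. If $u$ is transmitting, set
$$\rho_u=\mu\Lambda^2\frac{c_{l+1}}{c_l},\qquad 2A\beta_u=G_lc_l\hat b_{l,i}-2\mu c_{l+1}(W_{l+1}^\top b_{l+1})_i .$$
Otherwise set $\rho_u=0$ and $2A\beta_u=G_lc_l\hat b_{l,i}$.

For a transmitting node, $\rho_u=\eta^2/(2G_{l+1})\le\eta/8$. The first term of $\beta_u$ has absolute value at most $\mu\Lambda c_{l-1}/A\le\eta/2$. The second, when present, has absolute value at most $\mu\Lambda^2c_{l+1}/A\le\rho_u$. Hence both bias conductances lie in $[1-\eta,1+\eta]$.

The bias resistors deliver the current $2sA\beta_u-(2+2\rho_u)v_u$ to $u$. For a transmitting node we have $2\rho_uv_u=2s\mu c_{l+1}\Lambda^2h_{l,i}$. Adding the currents from Proposition 6, all terms involving layer $l+1$ cancel, and
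$$-\frac{\partial E}{\partial v_u}=\sum_kg_{uk}(v_k-v_u)=G_l\,(s\,c_l\hat a_{l,i}-v_u).$$
In layer $L$ this is zero. At a hidden node of type $t$ it equals $sG_lc_l\hat a_{l,i}^{\,-t}$. Therefore
$$st\,v_u\ge0,\qquad st\,\frac{\partial E}{\partial v_u}\ge0,\qquad v_u\frac{\partial E}{\partial v_u}=0 .$$
These are the Karush–Kuhn–Tucker conditions. Since $E$ is convex, the intended potentials are the steady state. ∎

## 5 Multiscale Analysis

We now compute the steady state of an arbitrary network in few parallel rounds. We use the following stability properties, proved in the Supplementary Material.

**Proposition 7.** *(i) Changing each source potential by at most $\sigma$ changes each steady potential by at most $\sigma$. In particular, $\|v^*\|_\infty$ is at most the largest absolute source potential.*

*(ii) If all conductances are at least $1$, then every feasible $v$ satisfies $\|v-v^*\|_\infty^2\le2N\,(E(v)-E(v^*))$.*

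### 5.1 Measuring the error on the edges

Fix the source potentials. Discard resistors between two sources, which only add a constant to $E$, and orient the other resistors arbitrarily. Let $\mathcal G$ be the directed multigraph of resistors and diodes in which all sources are identified. It is connected, has no loops, and has $q\le N^2$ edges. We may assume $q\ge1$.

For an edge $e=(j,k)$ let $\tau_e(v)=v_j-v_k$. Two subspaces of $\mathbb R^q$ will be used:

- the *tensions* $\mathcal T=\{\tau(u):u\text{ vanishes on the sources}\}$;
- the *circulations* $\mathcal C=\mathcal T^\perp$.

Every $z$ in either space has a *conformal decomposition* $z=\sum_{k=1}^r\alpha_k\chi_k$, with $r\le q$ and $\alpha_k>0$. Here each $\chi_k$ is a nonzero vector of the same space with entries in $\{0,\pm1\}$, and its nonzero entries have the signs of the corresponding entries of $z$. For $\mathcal C$ this is the decomposition into cycles. For $\mathcal T$ it is the decomposition of $u$ into level sets (see Rockafellar, 1984).

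A current $I\in\mathcal C$ is *feasible* if $I_e\ge0$ on all diodes. For feasible $v$ and $I$ define
$$\Phi(v,I)=\sum_{\text{resistors}}\frac{(g_e\tau_e(v)-I_e)^2}{2g_e}+\sum_{\text{diodes}}(-\tau_e(v))\,I_e. \tag{2}$$
Every term is nonnegative. Expanding the squares gives
$$\Phi(v,I)=E(v)+\sum_{\text{resistors}}\frac{I_e^2}{2g_e}-\langle\tau(v),I\rangle .$$
The inner product does not depend on $v$, because $I\perp\mathcal T$. So $\Phi(v,I)=E(v)+F(I)$ for a function $F$. The optimality conditions of $v^*$ provide a feasible $I^*$ with $\Phi(v^*,I^*)=0$, whose diode currents are the Lagrange multipliers. Consequently
$$\Phi(v,I)=\big[E(v)-E(v^*)\big]+\big[F(I)-F(I^*)\big], \tag{3}$$
and both brackets are nonnegative.

We can improve a pair $(v,I)$ by adding $z\in\mathcal T$ to $\tau(v)$, or by adding $z\in\mathcal C$ to $I$. Let $\mathcal U$ denote either space. In both cases the new value of (2) is $\varphi(z)=\sum_e\varphi_e(z_e)$, where
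$$\varphi_e(\xi)=\varphi_e(0)+\lambda_e\xi+\kappa_e\xi^2\ge0,\qquad\kappa_e\ge0, \tag{4}$$
on the interval of feasible $\xi$. This interval contains $0$, and we set $\varphi_e=+\infty$ outside it.

Write $\Delta(z)=\varphi(0)-\varphi(z)$ for the decrease. By (3), the maximal decreases over $\mathcal T$ and over $\mathcal C$ add up to $\Phi(v,I)$.

### 5.2 Correcting all scales at once

Let $K$ be the power of two with $8q\le K<16q$. Given $\delta>0$ and an integer $T\ge1$, put $\delta_t=\delta K^t$. The corrections of scale $t$ are
$$Z_t=\{\delta_ty:\ y\in\mathcal U\cap\mathbb Z^q,\ \|y\|_\infty\le qK\},\qquad0\le t<T .$$
Taken separately, the scales account for essentially all of the available decrease.

**Proposition 8.** *If $z\in\mathcal U$, $\varphi(z)<\infty$ and $\|z\|_\infty<\delta_T$, then*
$$\sum_{t<T}\max_{Z_t}\Delta\ \ge\ \Delta(z)-q^2\delta\max_e|\lambda_e| .$$

*Proof of Proposition 8.* Take a conformal decomposition of $z$. Each coefficient satisfies $\alpha_k\le\|z\|_\infty<\delta_T$. Hence
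$$\alpha_k=\sum_{t<T}\alpha_{k,t}\delta_t+r_k,\qquad\alpha_{k,t}\in\{0,\dots,K-1\},\qquad0\le r_k<\delta .$$
Let $z^t=\delta_t\sum_k\alpha_{k,t}\chi_k\in Z_t$ and $z'=\sum_kr_k\chi_k$. Then $z=\sum_tz^t+z'$, and on each edge all these pieces lie between $0$ and $z_e$.

For $0\le\theta\le1$, convexity gives
$$\varphi_e(0)-\varphi_e(\theta z_e)\ge\theta\,(\varphi_e(0)-\varphi_e(z_e)).$$
Summing over pieces and edges yields $\sum_t\Delta(z^t)+\Delta(z')\ge\Delta(z)$. Finally, $\|z'\|_\infty\le q\delta$, so (4) gives $\Delta(z')\le q^2\delta\max_e|\lambda_e|$. ∎

Averaging $T$ corrections would guarantee only a fraction $1/T$ of their total decrease. The next statement retains a constant fraction, even though the corrections are chosen independently.

**Proposition 9.** *If $z^t\in Z_t$ and $\varphi(z^t)<\infty$ for all $t<T$, then*
$$\Delta\Big(\frac14\sum_tz^t\Big)\ge\frac14\sum_t\Delta(z^t).$$
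*In particular, the combined correction is feasible.*

*Proof of Proposition 9.* Let $S$ be the set of even indices or the set of odd indices, and put $z^S=\frac12\sum_{t\in S}z^t$. Fix an edge $e$ on which some $z^t$ with $t\in S$ is nonzero. Let $p$ be the largest such index. Then $|z^p_e|\ge\delta_p$, while
$$\sum_{t\in S,\ t<p}|z^t_e|\le qK\delta_p\,(K^{-2}+K^{-4}+\cdots)\le\frac{2q}{K}\,\delta_p\le\frac14|z^p_e| .$$
So $z^S_e=\theta z^p_e$ with $3/8\le\theta\le5/8$. This point lies in the feasible interval of $e$, and
$$(z^S_e)^2\le\frac{25}{64}(z^p_e)^2\le\frac12\sum_{t\in S}(z^t_e)^2 .$$
By (4),
$$\varphi_e(z^S_e)-\varphi_e(0)\le\frac12\sum_{t\in S}\big(\varphi_e(z^t_e)-\varphi_e(0)\big).$$
On the remaining edges both sides vanish. Hence $\Delta(z^S)\ge\frac12\sum_{t\in S}\Delta(z^t)$. The vector $\frac14\sum_tz^t$ is the average of the two vectors $z^S$, and $\Delta$ is concave. ∎

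At a single scale, the problem can be rounded to one with small integer data. Such problems have shallow circuits.

**Proposition 10.** *Fix $\mathcal G$, a space $\mathcal U\in\{\mathcal T,\mathcal C\}$ and an integer $U\ge2$. There is a Boolean circuit of size $(qU)^{O(1)}$ and depth $O(\log^2(qU))$ for the following task. The input consists of integer intervals $J_e$ with $0\in J_e\subseteq[-U,U]$, and tables of convex functions $\psi_e:J_e\to\mathbb Z\cap[-U,U]$ with $\psi_e(0)=0$. The output minimizes $\sum_e\psi_e(y_e)$ over $y\in\mathcal U\cap\prod_eJ_e$. For $\mathcal U=\mathcal T$, the circuit also returns the corresponding integer potentials.*

This follows from the parallel matching algorithm of Mulmuley et al. (1987) by standard reductions, which we give in the Supplementary Material.

### 5.3 Proof of Theorem 3

We first treat integer data.

**Proposition 11.** *Fix a resistive network with $N\le2^B$ nodes and integer conductances in $[1,2^B]$. There is a Boolean circuit of size $(NB)^{O(1)}$ and depth $O(B\log^2(NB))$ that takes integer source potentials in $[-2^B,2^B]$ and returns an integer vector within distance $1$ of $v^*$ in the maximum norm.*

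*Proof of Proposition 11.* Start from the feasible pair $(v^0,0)$. It satisfies $\Phi\le\Phi_{\max}:=q2^{3B+1}$. We will reduce $\Phi$ to at most $\Phi_{\min}:=1/(8N)$. By (3) and Proposition 7(ii), the potentials are then within $1/2$ of $v^*$, and we round them to integers.

*Bounds on the iterates.* Consider any feasible pair with $\Phi\le\Phi_{\max}$. Proposition 7 bounds its potentials by $2^{O(B)}$. On a resistor, (2) gives
$$|I_e|\le g_e|\tau_e|+\sqrt{2g_e\Phi_{\max}}=2^{O(B)}.$$
Each cycle in a conformal decomposition of $I$ traverses diodes in their forward direction, so it contains a resistor by (A2). Every diode current is therefore at most the sum of the absolute resistor currents.

The slopes $\lambda_e$ in (4) are $g_e\tau_e-I_e$, $(I_e-g_e\tau_e)/g_e$, $-I_e$ or $-\tau_e$. Thus a single number $H=2^{O(B)}$, with $H\ge1$, bounds the tensions, currents and slopes of all such pairs. This includes $(v^*,I^*)$, so in both spaces there is an optimal correction of maximum norm at most $2H$.

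Let $\delta$ be the largest power of two with $q^2\delta H\le\Phi_{\min}/8$. Choose $T=O(B)$ with $\delta_T>2H$.

*One scale.* Suppose the current value is $\Phi>\Phi_{\min}$, and fix $\mathcal U$ and $t$. Since $0\in Z_t$ and all terms are nonnegative, every term is at most $\Phi$ at a minimizer of $\varphi$ over $Z_t$. We may therefore restrict $y_e$ to the integer interval
$$J_e=\{y\in\mathbb Z:\ |y|\le qK,\ \varphi_e(\delta_ty)\le\Phi\},$$
which contains $0$.

On $J_e$, the successive differences of $y\mapsto\varphi_e(\delta_ty)$ are nondecreasing and lie in $[-\Phi,\Phi]$. Divide them by $\zeta=\Phi/(16Tq^2K)$ and round down. The results are the successive differences of a convex integer function $\psi_e$ with $\psi_e(0)=0$. Its values are bounded by $16Tq^3K^2=(NB)^{O(1)}$. For $y\in\prod_eJ_e$,
$$\Big|\zeta\sum_e\psi_e(y_e)+\Delta(\delta_ty)\Big|\le\zeta q^2K=\frac{\Phi}{16T}.$$
Proposition 10 therefore yields $z^t\in Z_t$ with $\Delta(z^t)\ge\max_{Z_t}\Delta-\Phi/(8T)$.

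*One round.* Compute all $z^t$ in parallel and form $z=\frac14\sum_tz^t$. Propositions 8 and 9 give
$$\Delta(z)\ge\frac14\Big(\max_{\mathcal U}\Delta-\frac\Phi8-\frac\Phi8\Big)=\frac14\max_{\mathcal U}\Delta-\frac\Phi{16}.$$
Do this for both $\mathcal T$ and $\mathcal C$, starting from the same pair, and apply both corrections. By (3), the two decreases add, and their sum is at least $\Phi/4-\Phi/8=\Phi/8$. If $\Phi\le\Phi_{\min}$ already holds, the round leaves the pair unchanged. After $O(\log(\Phi_{\max}/\Phi_{\min}))=O(B)$ rounds we have $\Phi\le\Phi_{\min}$.

*Circuit size and depth.* All stored potentials and currents are multiples of $\delta/4$ of magnitude $2^{O(B)}$. Multiplying by the fixed number $2(4/\delta)^2\prod_eg_e$ turns $\Phi$ and all finite values $\varphi_e(\delta_ty)$ with $|y|\le qK$ into integers of $(NB)^{O(1)}$ bits. The rounded quotients have polynomially many possible values, which can be tested in parallel.

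Apart from the calls to Proposition 10, a round thus consists of a constant number of stages of sums, pairwise products and comparisons. Each round, and also the computation of $v^0$, has polynomial size and depth $O(\log^2(NB))$. ∎

It remains to pass to real conductances and real inputs.

*Proof of Theorem 3.* Scale the conductances so that they lie in $[1,R]$. This does not change the steady state. Let $M=2^{3P+2}$ and $g'_e=\lceil Mg_e\rceil$. Denote the corresponding energy and steady state by $E'$ and $v'$. Then
$$E(v')\le E'(v')/M\le E'(v^*)/M\le(1+1/M)\,E(v^*).$$
For $x\in[-1,1]^d$, Proposition 7(i) gives $E(v^*)\le N^2RA^2$. By Proposition 7(ii),
$$\|v'-v^*\|_\infty^2\le2N^3RA^2/M\le(\varepsilon/4)^2 .$$

Apply Proposition 11 to the conductances $g'$, with $B=4P+2$. Let $\sigma=\varepsilon/4$, and let $p_s(x)$ be the potential of source $s$ divided by $\sigma$. Suppose that the circuit receives integers within distance $1$ of the numbers $p_s(x)$. The steady state is positively homogeneous in the source potentials. By Proposition 7(i), $\sigma$ times the output is then within $2\sigma$ of $v'$, and hence within $\varepsilon$ of $v^*$.

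On bits, ReLU units compute $u\wedge u'=(u+u'-1)^+$ and $\neg u=(1-u)^+$, and they can copy values from layer to layer. The circuit thus becomes a ReLU network of polynomial size and the same order of depth.

To supply its input we use bit extraction (Bartlett et al., 1998) and a median of shifted copies (compare Lu et al., 2021). Put $\nu=1/(2N+1)$. Let $\xi\in[0,2^{B+1})$ have fractional part at most $1-\nu$. For $k=B,B-1,\dots,0$, compute
$$\omega_k=\Big(\frac{\xi-2^k}{\nu}+1\Big)^+-\Big(\frac{\xi-2^k}{\nu}\Big)^+$$
and replace $\xi$ by $\xi-2^k\omega_k$. The numbers $\omega_k$ are the binary digits of the integer part of the original $\xi$. This takes depth $O(B)$.

For each $r=0,\dots,2N$, apply this procedure to $2^B+p_s(x)+r\nu$ for all sources $s$. Subtract $2^B$ from the resulting integers and pass them to a separate copy of the circuit.

For a given $x$, each source violates the condition on the fractional part for at most one $r$. At least $N+1$ of the $2N+1$ copies therefore receive the integers $\lfloor p_s(x)+r\nu\rfloor$, which are within distance $1$ of $p_s(x)$. Their outputs, multiplied by $\sigma$, are within $\varepsilon$ of $v^*$. The same is then true of the coordinatewise median of all copies.

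The median is computed by a sorting network of depth $O(\log^2N)$ (Batcher, 1968). Its minima and maxima are implemented exactly by ReLU units. The total size and depth are as claimed. ∎

## 6 Conclusion

The backward current in a layered resistive network can be cancelled exactly. As a result, an arbitrarily small interval of conductances suffices to reproduce any ReLU network at the same depth. What limits the computation is the dynamic range. Up to polylogarithmic factors, its logarithm is equivalent to feedforward depth, and no change of wiring improves on this.

This has a direct consequence for hardware design. At polynomial size and accuracy, adding layers to a network with polynomial dynamic range gives nothing beyond polylogarithmic feedforward depth. Deeper computations require a larger dynamic range or components outside the model, such as amplifiers in the interior of the network.

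Our results concern ideal diodes and noiseless steady states. Theorem 1 restricts the interval in which the conductances lie, but it requires them to be set exactly. We have not addressed finite programming precision or whether training finds these parameters.

## References

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

K. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

J. B. Dennis. *Mathematical Programming and Electrical Networks*. MIT Press and Wiley, 1959.

S. Dillavou, B. Beyer, M. Stern, A. Liu, M. Miskin, and D. Durian. Machine learning without a processor: Emergent learning in a nonlinear analog network. *PNAS*, 121, 2024.

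L. Goldschlager, R. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

D. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37, 1990.

T. Huster, C.-Y. J. Chiang, and R. Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. *ECML PKDD Workshops*, 2018.

R. Karp, E. Upfal, and A. Wigderson. Constructing a perfect matching is in random NC. *Combinatorica*, 6, 1986.

J. Kendall, R. Pantone, K. Manickavasagam, Y. Bengio, and B. Scellier. Training end-to-end analog neural networks with equilibrium propagation. arXiv:2006.01981, 2020.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

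M. Minoux. A polynomial algorithm for minimum quadratic cost flow problems. *European Journal of Operational Research*, 18, 1984.

G. Minty. Monotone networks. *Proceedings of the Royal Society A*, 257, 1960.

G. Montúfar. Deep narrow Boltzmann machines are universal approximators. *ICLR*, 2015.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

J. Orlin and C. Stein. Parallel algorithms for the assignment and minimum-cost flow problems. *Operations Research Letters*, 14, 1993.

F. Osana, J. Grollier, and D. Querlioz. Fast simulation of nonlinear deep resistive networks for energy-based computation. arXiv:2609.07356, 2026.

R. T. Rockafellar. *Network Flows and Monotropic Optimization*. Wiley, 1984.

B. Scellier. A fast algorithm to simulate nonlinear resistive networks. *ICML*, 2024. arXiv:2402.11674.

B. Scellier and Y. Bengio. Equilibrium propagation: Bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 11, 2017.

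B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. *Physical Review Applied*, 2025. arXiv:2312.15063.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

X. Xie and H. S. Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. *Neural Computation*, 15, 2003.

## Supplementary Material

### Proof of Proposition 7

(i) Let $v$ and $v'$ be the two steady states, and let $u$ be obtained by adding $\sigma$ to every entry of $v'$. Then $u$ is the steady state for source potentials that are at least those of $v$. The coordinatewise minimum $v\wedge u$ is feasible for the sources of $v$, and the maximum $v\vee u$ is feasible for those of $u$. Convexity of the square, applied on each resistor, gives
$$E(v\wedge u)+E(v\vee u)\le E(v)+E(u).$$
Since $E(v\vee u)\ge E(u)$, uniqueness forces $v\wedge u=v$. Thus $v\le v'+\sigma$, and the reverse bound is symmetric. For the last claim, compare with the case in which all sources are at $0$.

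(ii) We have
$$E(v)-E(v^*)=\langle\nabla E(v^*),v-v^*\rangle+E(v-v^*)\ge E(v-v^*).$$
The vector $v-v^*$ vanishes on the sources. The Cauchy–Schwarz inequality along a simple resistor path from $j$ to a source gives $(v_j-v^*_j)^2\le2N\,E(v-v^*)$. ∎

### Proof of Proposition 10

We use the following result of Mulmuley et al. (1987). A minimum-weight perfect matching in a graph with integer weights written in unary can be found, with probability at least $1/2$, by a randomized circuit of polynomial size and depth $O(\log^2)$ of the input length.

Run polynomially many copies and select the lightest valid matching. The failure probability can be made smaller than the reciprocal of the number of inputs, so some fixed choice of random bits works for all inputs (Adleman, 1978). This gives a deterministic circuit with the same bounds.

*Unit capacities.* Consider a loopless directed multigraph with small integer arc costs $c_a$. Form a bipartite graph with a left and a right copy of each arc. Join left $a$ to right $a$ with weight $0$. Join left $a$ to right $a'$ with weight $c_a$ whenever the head of $a$ is the tail of $a'$.

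A perfect matching is a permutation of the arcs, and the arcs that it moves form a $0/1$ circulation of the same cost. Every $0/1$ circulation arises in this way, by pairing incoming with outgoing arcs at each vertex. Adding a constant makes all weights nonnegative. We can therefore compute a minimum-cost $0/1$ circulation.

*The case $\mathcal U=\mathcal C$.* Replace each edge $e$ by the following arcs:

- for each positive $y\in J_e$, a forward arc of cost $\psi_e(y)-\psi_e(y-1)$;
- for each negative $y\in J_e$, a backward arc of cost $\psi_e(y)-\psi_e(y+1)$.

By convexity, the cheapest selection of these arcs with net flow $y$ costs $\psi_e(y)$. A minimum-cost $0/1$ circulation thus solves the problem.

*The case $\mathcal U=\mathcal T$.* Extend $\psi_e$ to $\mathbb Z$ with slopes $-U'$ on the left and $U'$ on the right, where $U'=2qU+1$. The extension is convex. Any integer vector outside $\prod_eJ_e$ now has positive cost, whereas $0$ has cost $0$. So the constraints can be dropped.

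For $1\le r\le U'$, let $\theta_r$ be the least $y$ with $\psi_e(y+1)-\psi_e(y)\ge r$. Let $\theta'_r$ be the greatest $y$ with $\psi_e(y-1)-\psi_e(y)\ge r$. Comparing successive differences shows that
$$\psi_e(y)=\min\psi_e+\sum_r(y-\theta_r)^++\sum_r(\theta'_r-y)^+ .$$
Up to a constant, the objective is therefore
$$\Psi(u)=\sum_a\big(u_{\mathrm{head}(a)}-u_{\mathrm{tail}(a)}-c_a\big)^+ ,$$
for polynomially many arcs $a$ with integer costs $|c_a|\le U$.

Compute a minimum-cost $0/1$ circulation $\xi$ on these arcs. For every $u$,
$$\Psi(u)\ge\sum_a\xi_a\big(u_{\mathrm{head}(a)}-u_{\mathrm{tail}(a)}-c_a\big)=-\sum_a\xi_ac_a .$$
The residual graph of $\xi$ has no negative cycle. Let $u$ be the vector of shortest distances in it from an added root, joined to every vertex at cost $0$. The expression in parentheses is then at most $0$ on unused arcs and at least $0$ on used arcs. Equality holds above, so this integer vector is optimal. Subtract its value at the source vertex.

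The distances are obtained by logarithmically many min-plus matrix squarings, each of logarithmic depth. The auxiliary graphs are built from the input tables by subtractions and comparisons. ∎

### Piecewise affine maps

*Proof of Corollary 2.* The steady state is continuous in $x$ by Proposition 7(i). At each $x$, it is the unique minimizer of $E$ subject to the source conditions and to equality in the tight diodes. For a fixed set of diodes, this minimizer is affine in $x$ wherever the equalities are consistent. The steady state is thus a continuous selection from finitely many affine maps, and so it is piecewise affine.

Conversely, every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is computed by a ReLU network (Arora et al., 2018), and several such networks can be run in parallel. ReLU networks with hidden width $d+m$ are dense in $C([0,1]^d,\mathbb R^m)$ (Hanin and Sellke, 2017). Both remaining claims now follow from Theorem 1. ∎

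### Comparison with Boolean circuits

*Proof of Corollary 4.* Each of (b) and (c) implies (d).

*(d) implies (a).* Follow the proof of Theorem 3 with $\varepsilon=1/4$, so that $P=\tilde O(D)$. On Boolean inputs, each rounded source potential depends on at most one input bit. It can be fed directly to the circuit of Proposition 11. The sign of the output is $f_n$.

*(a) implies (b).* A circuit of polynomial size and depth $D'$ is a ReLU network of polynomial width and depth $D'+O(1)$, with bounded weights and biases. Hence $\Lambda=n^{O(1)}$. Theorem 1 with $\eta=1/3$ gives $R\le2$ and $\log A=O((D'+1)\log n)$.

*(a) implies (c).* We use classical diode logic with geometrically graded conductances. Goldschlager et al. (1982) used a similar grading for capacities. By De Morgan's laws, assume that the circuit has $S$ AND and OR gates over the literals $\pm x_i$, and depth $D'$. Take the literals and the constants $\pm2$ as sources. Give a gate at depth $l$ one node and one resistor of conductance $g_l=(3S)^{-l}$, wired as follows.

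- An OR node has diodes from its inputs, and its resistor leads to $-2$.
- An AND node has diodes to its inputs, and its resistor leads to $+2$.

Assumption (A1) is clear. For (A2), diodes leaving a source or an OR node lead to deeper OR nodes, and diodes between AND nodes lead to shallower ones. So there is no directed cycle.

Assign to each node its truth value $\pm1$. This vector is feasible. For each gate choose an input with the same value as its parent. The parent links form a forest of tight diodes rooted at the literals. Route the current of each resistor along the path from its gate to the root.

The diode between a gate of depth $l$ and its parent carries that gate's own current in the forward direction, and this current is at least $g_l$. It also carries the currents of fewer than $S$ deeper gates, each of absolute value at most $3g_{l+1}$. Its total current is therefore nonnegative. Hence (2) vanishes, and the truth values are the steady state. We have $A=2$ and $R\le(3S)^{D'}$. ∎

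### Minimal gain with grounded diodes

The proof combines the sawtooth functions of Telgarsky (2016) with the variation of slopes, which Huster et al. (2018) used for norm-constrained feedforward networks.

*Proof of Proposition 5.* Let $f_L$ be the composition of the maps $h\mapsto h^+-2(h-2^{-l})^+$, applied in the order $l=1,\dots,L$. On $[0,1]$ it has $2^L$ pieces of length $2^{-L}$, with slopes alternating between $1$ and $-1$.

For a continuous piecewise affine $h:\mathbb R\to\mathbb R$, list its slopes from left to right and add a $0$ at each end. Let $V(h)$ be the sum of the absolute differences of consecutive entries. Then $V$ is a seminorm, it vanishes on constants, and $V(\alpha x)=2|\alpha|$.

We claim that $V(h^+)\le V(h)$. Passing to $h^+$ replaces the slopes on each maximal interval where $h<0$ by a single $0$. On a bounded such interval, the first slope is negative and the last is positive. A zero can therefore be inserted among them without changing the variation, and the other entries can then be deleted. On an unbounded interval, the new zero merges with the zero at the end of the list. Deleting entries does not increase the variation, which proves the claim. By symmetry, $V(h^-)\le V(h)$.

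Now start with all non-source nodes at $0$ and iterate
$$v_j\leftarrow\pi_j\Big(\sum_kg_{jk}v_k\Big/\sum_kg_{jk}\Big).$$
Here $\pi_j$ is the identity, the positive part or the negative part, according to the diode at $j$. The steady state is a fixed point. The vector of absolute errors is bounded at each step by the previous one multiplied by the transition matrix of the random walk killed at the sources. By (A1), the powers of this matrix tend to zero. So the iteration converges for every $x$. By induction, every iterate at every node is a piecewise affine function $h$ of $x$ with $V(h)\le2A$.

Let $s_1,\dots,s_{2^L}$ be the difference quotients of such an $h$ on the pieces of $f_L$. They satisfy
$$s_k=\int_0^1h'\big((k-1+\theta)2^{-L}\big)\,d\theta .$$
For almost every $\theta$, the integrands are slopes of $h$ in left-to-right order. The triangle inequality gives
$$|s_1|+\sum_{k<2^L}|s_{k+1}-s_k|+|s_{2^L}|\le V(h)\le2A .$$
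This bound passes to the limit, so it holds for the output of the network. If the output is within $2^{-L-2}$ of $f_L$, its difference quotients alternate in sign and have absolute value at least $1/2$. The left side is then at least $2^L$, which gives $A\ge2^{L-1}$. ∎
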